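# RING LOADING BELOW FIVE-FOURTHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Traffic between the nodes of a ring is to be routed without splitting, each demand going entirely one way around. Schrijver, Seymour, and Winkler showed that a routing which splits demands can always be replaced by one which does not, while adding at most $3/2$ times the largest demand to the load of any link. The best constant previously known in place of $3/2$ is Unda's $5/4$.

We lower the constant to $179/144=1.2430\ldots$ and show that every larger constant can be achieved in polynomial time. In combinatorial terms, we prove that for any nonnegative $u_1,\dots,u_m$ and $v_1,\dots,v_m$ with $u_i+v_i\le 1$ there are $z_i\in\{v_i,-u_i\}$ such that, for every $k$,

$$\left|\sum_{i=1}^k z_i-\sum_{i=k+1}^m z_i\right|\le\frac{179}{144}.$$

**Key words.** ring loading, unsplittable flow, discrepancy, winding number

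**AMS subject classifications.** 90B10, 90C10, 90C27

## 1. Introduction.

A bidirectional SONET ring joins a number of switching offices in a cycle of optical fiber. The traffic between two offices may travel in either direction, but all of it must go the same way, and the busiest link determines the price of the equipment. A planner therefore wants to choose the directions so that the busiest link carries as little as possible. Cosares and Saniee [1] formulated this problem and showed that it is NP-hard.

If each demand could be divided between the two directions, the planner would have only a linear program to solve. It is natural to solve that program first and then ask what it costs to undo the divisions. Schrijver, Seymour, and Winkler [5] proved that the cost is at most a constant times the largest demand, however large the ring. The best possible constant is still unknown.

We show that it is at most $179/144$, and so strictly less than the previous bound of $5/4$. The numerical gain is small, but $5/4$ is a natural stopping point for the existing estimates: they give nothing better as soon as one split demand is half as large as the largest. Our argument makes use of just such a demand. It forces a whole family of candidate routings to keep their distance from one another, and we show that no family can do so all the way around the ring.

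## 2. Notation and terminology.

The problem and its relaxation can be stated together.

RING LOADING

INSTANCE: A cycle on nodes $1,\dots,n$ and a demand $d_{i,j}\ge0$ for each pair $i<j$.

QUESTION: Choose fractions $\phi(i,j)\in\{0,1\}$ so as to minimize $L=\max_k L_k$. Here the fraction $\phi(i,j)$ of $d_{i,j}$ takes the *front* route $i,i+1,\dots,j$, the remainder takes the other, or *back*, route, and the *load* $L_k$ is the total traffic on the link $\{k,k+1\}$.

We call $\phi$ a *routing*. A *relaxed routing* $\phi^*$ may take any values in $[0,1]$, and its loads are written $L_k^*$. It *splits* $d_{i,j}$ if $0<\phi^*(i,j)<1$. The optimal values of the two problems are $L^{\rm opt}$ and $L^*$. In statements about running time, all data are rational.

Following [5], let $\beta$ be the infimum of the numbers which can stand on the right-hand side of the inequality in the abstract. We write $[P]$ for $1$ if the statement $P$ is true and for $0$ if it is false.

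## 3. Bounds old and new.

Theorem 5.1 of [5] gives $\beta\le 3/2$, and hence $L^{\rm opt}\le L^*+\frac32D$, where $D$ is the largest demand. Khanna [4] used this to obtain a polynomial-time approximation scheme. The constant was reduced to $19/14$ by Skutella [6], to $13/10$ by Däubel [2], and recently to $5/4$ by Unda [7].

In the other direction, $\beta\ge 1.01$ was shown in [5], $\beta\ge1.1$ in [6], and $\beta\ge1.119$ by Georgiev, Gómez-Serrano, Tao, and Wagner [3]. Computational certificates reaching $9/8$ have since been reported online; see [7].

Scale the demands so that $D=1$, and let $\delta$ be the largest value of $\min(d,1-d)$ over the split demands $d$. Skutella's treatment of a medium demand gives the bound $3/2-\delta/2$, while Unda's argument leads to $1+\delta/2$. At $\delta=1/2$ both equal $5/4$. We prove the following.

**THEOREM 3.1.** *Let $\phi^*$ be any relaxed routing of an instance of* RING LOADING, *and let $D$ be the largest demand that it splits. Then there is a routing $\phi$, agreeing with $\phi^*$ on the unsplit demands, such that*

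$$L_k\le L_k^*+\frac{179}{144}\,D\qquad\text{for every link } k.$$

*In particular $L^{\rm opt}\le L^*+\frac{179}{144}D$. For every $\zeta>0$, a routing which satisfies these inequalities with $\frac{179}{144}+\zeta$ in place of $\frac{179}{144}$ can be found in time polynomial in $1/\zeta$ and the size of the instance and of $\phi^*$.*

Several of our tools come from the papers just mentioned. The reduction in section 4 is from [5], and Lemma 4.1 is a form of Skutella's crossover operation. Proposition 5.1 is essentially Unda's; we include a proof because his theorem is stated only for the constant $5/4$. Skutella introduced the ideas of moving a medium demand to the last position and of watching the cyclic order of three greedy paths, and Däubel developed them further. Winding numbers like the one in Lemma 7.1 are a familiar device in circular coloring. What is new is the treatment of medium demands in sections 6 and 7.

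## 4. Unsplitting.

Suppose that two split demands have edge-disjoint routes. Moving equal amounts of both demands onto these routes increases no load, and we may continue until one of the two is no longer split. After polynomially many such operations the split demands cross pairwise. Number their endpoints $1,\dots,2m$ around the ring, so that demand $i$ joins $i$ to $i+m$, and scale so that $D=1$.

Let demand $i$ send $u_i>0$ by the front and $v_i>0$ by the back, and put $d_i=u_i+v_i\le1$. A *rounding* is a vector $z$ with $z_i\in\{v_i,-u_i\}$; the choice $z_i=v_i$ sends all of demand $i$ by the front. Every link then changes its load by plus or minus one of the numbers $\sum_{i\le k}z_i-\sum_{i>k}z_i$. Our task is therefore to bound the *excess*

$$\max_{1\le k\le m}\left|\sum_{i\le k}z_i-\sum_{i>k}z_i\right|.$$

Two operations preserve the excess.

- *Reflection* exchanges $u_i$ with $v_i$ for all $i$ and negates $z$.
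- *Rotation* moves the first pair to the end as $(v_1,u_1)$ and replaces $z$ by $(z_2,\dots,z_m,-z_1)$.

Let $I=[-1/2,1/2]$. Picture a point of $I$ which, between times $i-1$ and $i$, takes *step* $i$, either *up* by $v_i$ or *down* by $u_i$. A sequence of positions in $I$ obtained in this way is a *path*.

We also allow the point to correct its position by *jumps*. Formally, a *closed walk* for $z$ is a sequence $c_0,\dots,c_m\in I$ with $c_m=-c_0$, and its *cost* is $\sum_i|c_i-c_{i-1}-z_i|$. The cost is at most the total length of the jumps, whether these are made just before or just after the steps.

**LEMMA 4.1.** *A rounding which has a closed walk of cost $b$ has excess at most $1+b$.*

*Proof.* With $e_i=c_i-c_{i-1}-z_i$ we have

$$\sum_{i\le k}z_i-\sum_{i>k}z_i=2c_k-\sum_{i\le k}e_i+\sum_{i>k}e_i.\qquad\square$$

## 5. Small and large demands.

We first dispose of the instances in which no demand is near $1/2$.

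**PROPOSITION 5.1** (cf. Unda [7]). *Let $0<\varepsilon\le1/4$, and suppose that no $d_i$ lies strictly between $2\varepsilon$ and $1-2\varepsilon$. Then a rounding of excess at most $1+\varepsilon$ exists and can be found with $O(m^2)$ arithmetic operations.*

*Proof.* Call step $i$ *small* if $d_i\le2\varepsilon$ and *large* otherwise.

A path $p$ is *greedy* if $p_i\le d_i/2$ whenever step $i$ goes up and $p_i\ge-d_i/2$ whenever it goes down. Thus it goes up from below $(u_i-v_i)/2$, goes down from above that point, and may go either way from the point itself. A path $q$ is *backward greedy* if $q_{i-1}\ge-d_i/2$ whenever step $i$ goes up and $q_{i-1}\le d_i/2$ whenever it goes down. Every point of $I$ is the start of a greedy path and the end of a backward greedy path.

If all steps are small, a greedy path from $0$ stays in $[-\varepsilon,\varepsilon]$ and can be closed at cost at most $\varepsilon$. So assume, after rotating, that step $m$ is large.

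Let $\nu(p)$ be the number of large steps at which $p$ goes down. For each $x\in I$ fix a backward greedy path $q^x$ ending at $-x$, and set

$$B(x)=\nu(q^x)+[x>q^x_0].$$

For $x=\pm d_m/2$ we can choose the two paths to agree until time $m-1$, when both are at $(u_m-v_m)/2$. The path for $x=d_m/2$ then goes down and the other goes up. Hence $B(d_m/2)>B(-d_m/2)$.

Let $p$ be greedy with $p_0=x$, and let $q=q^x$. If $|p_i-q_i|\le\varepsilon$ for some $i$, then jumping from $p$ to $q$ at time $i$ gives a closed walk of cost at most $\varepsilon$, and we are done. Otherwise we claim that

$$B(x)=\nu(p)+[p_0+p_m>0].\tag{5.1}$$

Indeed, $p_i-q_i$ cannot change sign at a small step. Suppose that $p$ goes up and $q$ goes down at a large step $i$. Then

$$p_{i-1}-q_{i-1}=p_i-q_i-d_i\le\frac{1-d_i}{2}\le\varepsilon,\qquad p_i-q_i=p_{i-1}-q_{i-1}+d_i\ge-\frac{1-d_i}2\ge-\varepsilon,$$

so the sign changes from negative to positive. Symmetrically, it changes from positive to negative if $p$ goes down and $q$ goes up. Therefore $\nu(p)-\nu(q)=[p_0>q_0]-[p_m>q_m]$, which is (5.1).

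Now bisect, beginning with $[-d_m/2,d_m/2]$. Suppose that $B$ differs at the two ends of an interval, and that greedy paths from all its points can be chosen to share their first $i-1$ steps. The greedy choice at step $i$ changes at no more than one point of the interval. Cut there, and keep a closed part at whose ends $B$ still differs.

After $m$ rounds we have an interval $[x,x']$ with $B(x)\ne B(x')$ and a single rounding $z$ which is greedy from all its points. Unless we are already done, (5.1) holds at both $x$ and $x'$, so $p_0+p_m$ vanishes for some starting point in $[x,x']$. Then $z$ has excess at most $1$. $\square$

## 6. A medium demand.

Fix an integer $N\ge13$ with $N\equiv1\pmod 6$, and put

$$K=\frac{N-1}{3},\qquad \eta=\frac{1-7/N}{144},\qquad\varepsilon=\frac14-\eta,\qquad\Lambda=1-2\varepsilon,$$

$$\sigma=\frac K{2N}-4\eta=\frac5{36}+\frac1{36N},\qquad\tau=\frac{N-1}{4N}-4\eta=\frac29-\frac1{18N}.$$

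These numbers satisfy

$$\tfrac18<\sigma<\tau<\varepsilon,\qquad 2\sigma+\tau=\tfrac12,\qquad\Lambda-2\varepsilon=4\eta.\tag{6.1}$$

Call a rounding *good* if its excess is at most $1+\varepsilon$. **From here through Lemma 7.1 we assume that no rounding is good.** Every closed walk then costs more than $\varepsilon$. By Proposition 5.1 and rotation, we may suppose that $d:=d_m$ satisfies

$$2\varepsilon<d<\Lambda.$$

In particular $d+\Lambda>1$.

The plan is to send $N$ paths through the first $m-1$ steps, from equally spaced starting points. The two choices at step $m$ give each path two targets, about $1/2$ apart, and it must miss both by more than $\varepsilon$. This nearly determines its endpoint modulo $1/2$, and it follows that paths from different starting points cannot come close together.

**The rule.** Call a step $i<m$ *wide* if $2\sigma<d_i<1-2\sigma$. Define a threshold $\theta_i\in[u_i-1/2,\ 1/2-v_i]$ for each $i<m$ as follows. If step $i$ is not wide, $\theta_i$ is the midpoint $(u_i-v_i)/2$ of this interval. If step $i$ is wide, $\theta_i$ is the point of the interval nearest to $0$. The rule is to go up from points $p\le\theta_i$ and down from points $p>\theta_i$. It never leaves $I$.

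The rule may need one adjustment near the end, to control paths which finish close to the boundary of $I$. Put

$$U_i=\sum_{i<l<m}u_l,\qquad V_i=\sum_{i<l<m}v_l,\qquad\mu_i=\max(d_i/2,\,1/4).$$

Call step $i<m$ *exposed* if

$$\theta_i+v_i-U_i>\mu_i\qquad\text{or}\qquad\theta_i-u_i+V_i<-\mu_i.$$

Only wide steps can be exposed. If no step is exposed, put $r=m$ and make no adjustment.

Otherwise let $r$ be the first exposed step. By reflection we may assume that it satisfies the first of the two inequalities. Then $\theta_r\le0$, since $\theta_r>0$ would give $\theta_r+v_r=d_r-1/2\le d_r/2$. Since also $\theta_r+v_r\le1/2$, we obtain

$$v_r-U_r>\tfrac14,\qquad d_r+2U_r<1.\tag{6.2}$$

We change the rule so that at step $r$ it goes up from $p$ exactly when $p+v_r-U_r\le d_r/2$, and at steps $r+1,\dots,m-1$ it always goes down. By (6.2), the adjusted rule stays in $I$. A path which goes up at step $r$ lies in $(-1/4,\,d_r/2]$ at time $m-1$, and one which goes down lies above $-d_r/2$.

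Whether or not it has been adjusted, the rule has the following properties.

- **(R1)** If it goes up at step $h$ and arrives at $c$, then $c-U_h\le\mu_h$.
- **(R2)** If $r=m$, and it goes down at step $h$ and arrives at $c$, then $c+V_h\ge-\mu_h$.

For $0\le i<r$ and $c\in I$, let $T_i(c)$ be the position at time $m-1$ of the path which is at $c$ at time $i$ and obeys the rule thereafter.

**The paths.** Give each $y\in I$ the *label* $y+(v_m-u_m)/2$. The points of $I$ whose labels have absolute value at most $\Lambda/2$ form an interval of length at least

$$\min\left(\Lambda,\ \frac{1+\Lambda-d}{2}\right)>\frac12.$$

In this interval choose points $y_j=y_0+j/(2N)$ for $0\le j<N$, and let $\lambda_j$ be their labels. Let $p^j$ be the path which starts at $y_j$ and obeys the rule until time $m-1$. We read the index $j$ modulo $N$.

Define three *windows*

$$\left(-\tfrac d2+\varepsilon,\ \tfrac d2-\varepsilon\right)\qquad\text{and}\qquad\pm\left(\tfrac d2+\varepsilon,\ \tfrac d2+\Lambda-\varepsilon\right).$$

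Each has length at most $4\eta$, and consecutive windows are $2\varepsilon$ apart.

**LEMMA 6.1.** *Let $0\le i<r$ and $c\in I$, and suppose that $b=|c-p^j_i|<\varepsilon$. Then $T_i(c)+\lambda_j$ lies in one of the windows enlarged by $b$ at each end.*

*Proof.* Let $W$ be the walk which follows $p^j$ until time $i$, jumps to $c$, and then obeys the rule. Put $x=T_i(c)$ and $s=x+\lambda_j$. Closing $W$ by going up or down at step $m$ costs a further $|s+d/2|$ or $|s-d/2|$, respectively. Both quantities therefore exceed $\varepsilon-b$, and it remains to prove that

$$|s|<d/2+\Lambda-\varepsilon+b.$$

*The upper bound.* Suppose that $s\ge d/2+\Lambda-\varepsilon+b$. Put $X=-\lambda_j-d/2$. A walk from $y_j$ which is at $x'$ at time $m-1$ can be closed, by going up, at further cost $|x'-X|$.

Let $h\le m-1$ be the last step at which $W$ goes up, with $h=0$ if there is none. If $i<h$, put $x_0=x$ and $b_0=b$. If $i\ge h$, put $x_0=p_h^j-U_h$ and $b_0=0$; this amounts to omitting the jump, so $|x_0-x|=b$. In both cases

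$$x_0+\lambda_j\ge d/2+\Lambda-\varepsilon+b_0.$$

Since $\lambda_j\le\Lambda/2$ and $d+\Lambda>1$, this inequality gives

$$x_0>\tfrac12-\varepsilon>\tfrac14,\qquad -x_0-X\le\varepsilon-b_0,\qquad X-(x_0-1)\le\varepsilon-b_0.\tag{6.3}$$

Thus every point of $[x_0-1,-x_0]$ is within $\varepsilon-b_0$ of $X$.

If $h=0$, then $U_0=y_j-x_0<\varepsilon$. Going down at all steps before $m$, and choosing $|z_m|\le1/2$, gives a rounding of excess less than $1$, contrary to assumption.

So $h\ge1$. By (R1) and $x_0>1/4$ we have $x_0\le d_h/2$. Hence $x_1=x_0-d_h$ lies in $[x_0-1,-x_0]$. Follow $W$ until just before step $h$, at cost $b_0$. Then go down at every step from $h$ to $m-1$, jumping back to $-1/2$ whenever a step falls below it.

If $x_1\ge-1/2$, no such jump occurs, and the walk closes at further cost $|x_1-X|\le\varepsilon-b_0$. If $x_1<-1/2$, the further cost is

$$\left(-\tfrac12-x_1\right)+\left|\tfrac12+X\right|=\max(X-x_1,\ -1-x_1-X).$$

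This too is at most $\varepsilon-b_0$, by (6.3) and $-1-x_1\le-x_0$. In either case we have a closed walk of cost at most $\varepsilon$, a contradiction.

*The lower bound.* Suppose that $s\le-(d/2+\Lambda-\varepsilon+b)$. If $r=m$, the mirror image of the preceding argument applies, with (R2) in place of (R1).

Let $r<m$, and now put $X=-\lambda_j+d/2$, the point from which going down at step $m$ closes a walk at no cost. The calculation which gave (6.3) shows that $x<-1/4$ and that every point of $[-x,x+1]$ is within $\varepsilon-b$ of $X$. In particular $x+X\le\varepsilon-b$.

The jump of $W$ precedes step $r$. Since $x<-1/4$, the walk goes down at step $r$, and $x>-d_r/2$. Hence $x_1=x+d_r$ lies in $[-x,x+1]$. Modify $W$ by going up at step $r$, jumping back to $1/2$ if the step overshoots, and going down at all the remaining steps.

If there is no overshoot, the walk closes at further cost $|x_1-X|\le\varepsilon-b$. Otherwise the further cost is

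$$\left(x_1+U_r-\tfrac12\right)+\left|\tfrac12-U_r-X\right|=\max\bigl(x_1-X,\ x+X+d_r+2U_r-1\bigr),$$

which is at most $\varepsilon-b$ by (6.2). This is again a contradiction. $\square$

Write $\|j-j'\|$ for distance in the cycle $\mathbb Z_N$. Call $j$ and $j'$ *distant* if $\|j-j'\|\ge K$, and *opposite* if $\|j-j'\|=(N-1)/2$. For a distant pair put

$$f=f(j,j')=\frac{\|j-j'\|}{2N}-4\eta.$$

Then $\sigma\le f\le\tau$, and $f=\tau$ for opposite pairs.

**LEMMA 6.2.** *Let $j$ and $j'$ be distant, and let $0\le i<r$. If $c\in I$ and $T_i(c)=T_i(p^{j'}_i)$, then $|c-p^j_i|>f$. Moreover,*

$$f<|p^j_i-p^{j'}_i|<1-f.\tag{6.4}$$

*Proof.* Suppose that $b=|c-p^j_i|\le f$, and let $x=T_i(c)$. By Lemma 6.1, $x+\lambda_{j'}$ lies in a window, and $x+\lambda_j$ lies in a window enlarged by $b$. Put $\Delta=|\lambda_j-\lambda_{j'}|$, so that

$$f+4\eta\le\Delta\le\tfrac12-f-4\eta.$$

If the two windows are the same, then $\Delta<4\eta+b$. If they are different, then $\Delta>2\varepsilon-b=1/2-2\eta-b$. Both are impossible. This proves the first assertion and, with $c=p^{j'}_i$, the lower bound in (6.4).

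The upper bound holds at time $0$, when the distance is less than $1/2$. Suppose that (6.4) holds at time $i-1$, with distance $\rho$. If the two paths take the same step, their distance is unchanged. Otherwise the lower goes up and the upper goes down, and the new distance is

$$|\rho-d_i|<\max(d_i,1-d_i)-f\le1-f.\qquad\square\tag{6.5}$$

Inequality (6.4) says that distant paths stay apart on a circle of length $1$. Just after a wide step they stay apart on a shorter circle as well. Its length is

$$\ell=1-2\sigma=\tfrac12+\tau=2\sigma+2\tau.$$

**LEMMA 6.3.** *Let step $i<r$ be wide. Then $|p^j_i-p^{j'}_i|$ lies in $(\sigma,\ell-\sigma)$ for every distant pair, and in $[\tau,\ell-\tau]$ for every opposite pair.*

*Proof.* The lower bounds follow from (6.4). Since $1/2=\ell-\tau<\ell-\sigma$, it suffices to show that the distance is either at most $1/2$ or less than $\ell-f$. If the two paths take different steps, this follows from (6.5), because $\max(d_i,1-d_i)<\ell$.

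Suppose then that they take the same step, from positions $p<q$ with $\rho=q-p>1/2$. These positions lie on the same side of $\theta_i$, so $\theta_i\ne0$.

If $\theta_i>0$, then $\theta_i=u_i-1/2$ and both paths go up. Thus $\rho\le u_i<d_i$ and $p<u_i-1$. The point $c=p+d_i$ satisfies

$$\theta_i<c<2d_i-1<\tfrac12,$$

since $d_i<3/4$. The rule takes $c$ down to $p+v_i$, which is also where it takes $p$. So $T_{i-1}(c)=T_{i-1}(p)$, and Lemma 6.2 gives $d_i-\rho=|c-q|>f$. Hence $\rho<d_i-f<\ell-f$.

If $\theta_i<0$, the same argument applies with $c=q-d_i$, which the rule takes up to $q-u_i$. $\square$

## 7. The constant.

Call $j\in\mathbb Z_N$ a *descent* at time $i$ if $p^{j+K}_i<p^j_i$, and let $w_i$ be the number of descents. If we glue the ends of $I$ together and join each point $p_i^j$ to $p_i^{j+K}$ in the positive direction, then $w_i$ counts the turns made around the resulting circle.

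A wide step might appear able to change this number. We show that any change would have to exceed $K$, while no step can add more than $K$ descents.

**LEMMA 7.1.** *For $0\le i<r$ we have $w_i=K$.*

*Proof.* The starting points $y_0,\dots,y_{N-1}$ are increasing, so $w_0=K$. Suppose that $1\le i<r$ and $w_{i-1}=K$.

Let $A$ be the set of $j$ for which $p^j$ goes up and $p^{j+K}$ goes down at step $i$. Let $A'$ be the set for which the reverse holds. Since $j\mapsto j+K$ is a permutation, $|A|=|A'|$. At time $i-1$ every member of $A'$ is a descent and no member of $A$ is. Indices outside $A\cup A'$ keep their status.

If $d_i\le2\sigma$, no distant pair changes order, since its distances before and after the step would add up to $d_i$, contrary to (6.4). Hence $w_i=K$.

If $d_i\ge1-2\sigma$, every distant pair which takes different steps changes order. Otherwise its distance before the step would exceed $d_i+\sigma\ge1-\sigma$, again contrary to (6.4). Hence $w_i=K+|A|-|A'|=K$.

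There remains the case of a wide step. Here we know at least that

$$0\le w_i\le K+|A|=K+|A'|\le2K.\tag{7.1}$$

Write $P_j=p^j_i$. The index $j^*=j+(N+1)/2$ is opposite to both $j$ and $j+1$. By Lemma 6.3, both $P_j-P_{j^*}$ and $P_{j+1}-P_{j^*}$ are congruent modulo $\ell$ to numbers in $[\tau,\ell-\tau]$. Thus $P_{j+1}-P_j$ is congruent to a number of absolute value at most $\ell-2\tau=2\sigma$. We can therefore choose $F:\mathbb Z\to\mathbb R$, with $N$-periodic increments, such that

$$F(j)\equiv P_j\pmod\ell,\qquad|F(j+1)-F(j)|\le2\sigma.$$

For integers $j,j'$ with $K\le j'-j\le N-K$, Lemma 6.3 gives an integer $g$ such that

$$g\ell+\sigma<F(j')-F(j)<(g+1)\ell-\sigma.\tag{7.2}$$

Changing $j$ or $j'$ by $1$ changes the middle term by at most $2\sigma$, so it cannot change $g$. Any two such pairs $(j,j')$ are connected by changes of this kind. Hence $g$ is the same for all of them.

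Apply (7.2) to $(j,j+K)$ and to $(j+K,j+N)$. Since $F(j+N)-F(j)$ is a multiple of $\ell$, it must equal $(2g+1)\ell$. Consequently

$$\sum_{j=0}^{N-1}\bigl(F(j+K)-F(j)\bigr)=K(2g+1)\ell.$$

On the other hand $|P_{j+K}-P_j|<\ell$, so (7.2) gives

$$F(j+K)-F(j)=g\ell+(P_{j+K}-P_j)+\ell\,[P_{j+K}<P_j].$$

Summing over $j$, we find that $K(2g+1)=gN+w_i$. Since $N=3K+1$, this says that $w_i=K-g(K+1)$. By (7.1), $g=0$ and $w_i=K$. $\square$

So the paths keep their orientation. The windows, however, require them to finish in the reverse order modulo $1/2$. This is the contradiction we need.

**THEOREM 7.2.** *Let $u_i,v_i\ge0$ and $u_i+v_i\le1$ for $1\le i\le m$, and let $N\ge13$ with $N\equiv1\pmod6$. Then a rounding of excess at most*

$$\frac{179}{144}+\frac7{144N}$$

*exists and can be found with $O(N^2m^2)$ arithmetic operations. Consequently some rounding has excess at most $179/144$, and $\beta\le179/144$.*

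*Proof.* An index with $u_i=0$ or $v_i=0$ can be given $z_i=0$ and deleted. The displayed bound is $1+\varepsilon$, so suppose that no rounding is good, and use the notation above.

Put $x_j=p^j_{m-1}$. By Lemma 6.1 with $b=0$, each $x_j+\lambda_j$ lies in a window. The middle window is contained in $(-2\eta,2\eta)$, and the other two are contained in $\pm(1/2-2\eta,\ 1/2+4\eta)$. Hence

$$x_j\equiv e_j-\lambda_j\pmod{1/2},\qquad\text{where }|e_j|<4\eta.\tag{7.3}$$

If $r=m$, put $t_j=p^j_{r-1}$. If $r<m$, put

$$t_j=p^j_{r-1}-\left(d_r-\tfrac12\right)[\,p^j\text{ goes down at step }r\,].$$

In both cases $x_j-t_j$ is independent of $j$ modulo $1/2$. Define

$$G_j=t_{j+K}-t_j+[\,j\text{ is a descent at time }r-1\,],\qquad H_j=e_{j+K}-e_j-\frac K{2N}.$$

By (7.3), $G_j\equiv H_j\pmod{1/2}$. By Lemma 7.1, $\sum_jG_j=K$, while $\sum_jH_j=-K/2$.

If $r<m$, then step $r$ is wide, so $|d_r-1/2|<1/2-2\sigma$. In either case (6.4) gives $G_j>3\sigma-1/2$. Also $H_j<8\eta-K/(2N)=4\eta-\sigma$. Since

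$$4\sigma-4\eta>\frac59-\frac1{36}>\frac12,$$

we have $G_j>H_j$, and therefore $G_j\ge H_j+1/2$. Summing over $j$ gives $K\ge-K/2+N/2$, that is, $N\le3K$. This contradicts $N=3K+1$, so a good rounding exists.

To find one, use Proposition 5.1 if it applies. Otherwise construct the rule and the paths $p^j$. The argument invokes Lemma 6.1 only for triples $(j,i,c)$ in which $c=p^{j'}_i$ or $c=p^{j'}_i\pm d_{i+1}$ for some $j'$, and there are $O(N^2m)$ such triples. For each of them, the proof of that lemma uses only the failure of a bounded number of explicitly described roundings to be good. One of all these roundings must therefore be good, and each can be constructed and tested with $O(m)$ operations.

Finally, a given instance has only finitely many roundings. Letting $N\to\infty$ shows that the least excess is at most $179/144$. $\square$

Theorem 3.1 follows from Theorem 7.2 and the reduction in section 4. For its algorithmic part, take the least admissible $N$ with $7/(144N)\le\zeta$.

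## 8. Conclusions.

Every relaxed routing on a ring can be unsplit while adding at most $\frac{179}{144}D$ to the load of any link. A small family of paths is already enough to pass $5/4$: the choice $N=13$ gives $5/4-1/312$, and $N=175$ gives $5/4-1/150$. For fixed $N$, the rounding takes $O(m^2)$ arithmetic operations.

We have not determined $\beta$, and we have no reason to think that $179/144$ is its value. That number comes from the identity $2\sigma+\tau=1/2$, which makes the circle in Lemma 6.3 just short enough for the winding argument. The proof uses only the distances between pairs of paths and ignores most of the points of $I$ that lie between them. Taking those points into account seems the natural way to move toward the reported lower bound of $9/8$.
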